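# Robust Mediators in Games with Little Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust mediator collects type reports and suggests actions, so that participating and obeying form an approximate ex-post equilibrium. The known general constructions assume that the game is large and rely on differential privacy. We ask which patterns of influence among the players allow mediation. The answer depends on *feedback*, the discounted weight of the closed walks along which a player's influence returns to her. When the total influence on each player is bounded, every game with a given pattern and a fixed number of actions has an asymptotically exact mediator if and only if the feedback vanishes. For graphical games of arbitrary degree, the condition is that the directed girth diverges. The criterion is the same whether or not the mediator can verify types. With verification and feedback $\varphi$, the optimal error lies between $\Omega(\varphi)$ and $O(1/\log(1/\varphi))$, and both bounds are attained. Joint differential privacy cannot yield these results, even for large games.

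## 1 Introduction

An advisor who can neither pay nor compel her clients has to worry about what they do with their reports. A client may stay silent, or lie, in order to change the advice that others receive. Kearns, Pai, Rogers, Roth and Ullman (2015), henceforth KPRRU, showed that this problem can be solved without a prior if the game is *large*. If none of the $n$ players can move another's payoff by more than $\lambda$, and $\lambda$ is somewhat smaller than $1/\sqrt n$, then a mediator that verifies types can implement an approximate correlated equilibrium of the realized game. Their mediator is jointly differentially private: one player's report has almost no effect on the joint distribution of everyone else's advice.

Many populous games are not large. A firm may depend heavily on one supplier, and a trader may have many imitators. This paper asks:

> *For which patterns of influence does every game admit a robust mediator?*

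Let $w_{ij}$ bound the effect of player $j$'s action on player $i$'s payoff, and suppose for now that the rows of $W=(w_{ij})$ sum to at most one. The leading case $\lambda=1/n$ of KPRRU has this form. Define the *feedback* of $W$ by
$$\varphi(W)=\max_i\sum_{s\ge1}4^{-s}(W^s)_{ii}.$$
Our main result is that all games with influence $W$ can be mediated with small error exactly when $\varphi(W)$ is small. This holds both for *strong* mediators, which verify types, and for *weak* mediators, which do not. Type spaces are arbitrary, and the number of players appears in none of the bounds.

Largeness is one way to have little feedback, but there are others. A sparse network without short directed cycles has little feedback, although its players may control one another's payoffs completely. So does a population in which everyone cares about the average action, and one leader strongly influences $o(n)$ followers.

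One might try to prove this, as earlier work does, by making the mediator private or by having it select a Nash equilibrium. Privacy is unattainable in some of the games we cover (Theorem 11). Nash selection fails on a directed cycle of any length. Suppose each player wants to copy her predecessor, except that player 1 has a private dominant action $b\in\{\pm1\}$ and wants her own predecessor to play $-b$. In every approximate pure Nash equilibrium all players choose $b$, so one of player 1's types prefers to opt out.

We instead simulate learning dynamics that respond smoothly to payoffs, and stop them early. A false report may change other players' advice completely. However, the change travels along the network at bounded speed, and the players reach low regret before it returns to its author.

Section 3 states the characterization and proves necessity. Sections 4 and 5 construct the mediators. Section 6 shows that the bounds are tight and that privacy cannot replace our argument.

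### 1.1 Related Work and Discussion

**Mediators.** The model is that of KPRRU, who also give weak mediators for large congestion games. Cummings, Kearns, Roth and Wu (2015) treat large aggregative games, and Rogers, Roth, Ullman and Wu (2015) treat routing with tolls. All three papers give sufficient conditions and prove them through privacy. Table 1 compares the hypotheses. Our results do not subsume theirs: they obtain polynomial rates, and KPRRU allow $\lambda n\to\infty$.

| Source | Games | Mediator | Condition shown necessary? |
|---|---|---|---|
| KPRRU | Large, $\lambda\sqrt n\log n\to0$ | Strong | No |
| KPRRU | Large congestion | Weak | No |
| Cummings et al. | Large aggregative | Weak | No |
| This paper | Bounded total influence, feedback $\to0$ | Strong or weak | Yes |
| This paper | Graphical, directed girth $\to\infty$ | Strong or weak | Yes |

*Table 1: Conditions for the existence of robust mediators.*

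**Networks.** Graphical games are due to Kearns, Littman and Singh (2001). Discounted closed walks appear in the key-player index of Ballester, Calvó-Armengol and Zenou (2006), and Hopcroft and Sheldon (2007) relate short cycles to the manipulation of PageRank. Laclau, Renou and Venel (2020) and Makihara (2026) characterize networks that permit robust implementation in other models, where links describe who can talk to or observe whom.

**Learning.** Section 4 minimizes the untruthful swap regret of Fujii (2023), who used it to compute communication equilibria under a common prior. We combine the fixed-point method of Blum and Mansour (2007) with continuous time, as in Hart and Mas-Colell (2003). The Markov chain tree theorem was used to control such fixed points by Anagnostides et al. (2022). Section 5 uses an idea of Drucker (2013) and Qiao and Valiant (2019): at a random time scale, the recent past predicts the near future. Mixtures over time scales also appear in Dagan et al. (2024) and Peng and Rubinstein (2024).

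## 2 Model and Preliminaries

There are $n$ players, each with an action set $A$ of size $k\ge2$. Player $i$ has a private type $\tau_i$ in an arbitrary set $\mathcal T_i$, and utility $u_i(\tau_i,a)\in[0,1]$ at the profile $a\in A^n$. Utilities extend to mixed actions by expectation. For $x\in\Delta(A)$ and $f:A\to A$, we write $f\circ x$ for the law of $f(a)$ when $a\sim x$. Total variation distance is denoted $\mathrm{TV}$. Logarithms are natural unless a base is shown.

### 2.1 Influence and Feedback

**Definition 1 ($W$-Game).** Let $W$ be a nonnegative $n\times n$ matrix with zero diagonal. A game is a *$W$-game* if, for all $i\ne j$, all $\tau_i$, and all profiles $a,a'$ differing only in coordinate $j$,
$$|u_i(\tau_i,a)-u_i(\tau_i,a')|\le w_{ij}.$$
We call $W$ *normalized* if each row sums to at most one.

If all entries of $W$ are at most $\lambda$, then $W$-games are $\lambda$-large. If $W$ is the adjacency matrix of a directed graph, then $W$-games are exactly the graphical games on that graph.

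Let $x,x'$ be two profiles of independent mixed actions, and let $d_j=\mathrm{TV}(x_j,x'_j)$. Coupling each coordinate optimally gives, for every $\theta\in\mathcal T_i$ and $b\in A$,
$$|u_i(\theta,b,x_{-i})-u_i(\theta,b,x'_{-i})|\le (Wd)_i. \tag{1}$$

**Definition 2 (Feedback).** For normalized $W$, the feedback of player $i$ is $\varphi_i=\sum_{s\ge1}4^{-s}(W^s)_{ii}$, and $\varphi(W)=\max_i\varphi_i$.

We have $w_{ii}=0$ and $(W^s)_{ii}=\sum_j(W^{s-1})_{ij}w_{ji}\le\max_jw_{ji}$. Hence, if the shortest directed cycle through $i$ has length $\gamma$,
$$\varphi_i\le\tfrac1{12}\max_jw_{ji}\qquad\text{and}\qquad\varphi_i\le\tfrac43\,4^{-\gamma}. \tag{2}$$
For a fixed player $i$, with unit vector $e_i$, we will use the vectors
$$g=\sum_{s\ge1}(W/4)^se_i,\qquad h=e_i+g.$$
They satisfy
$$Wh=4g,\qquad 0\le g_j\le\tfrac13,\qquad g_i=\varphi_i. \tag{3}$$

### 2.2 Mediated Games

A mediator $M$ maps reports $r_i\in\mathcal T_i\cup\{\bot\}$ to a distribution on $A^n$, where $\bot$ means opting out. It draws a profile and shows each participant her own coordinate. If the others are truthful and obedient, a player who reports $r$ and applies $f:A\to A$ to her suggestion receives
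$$U_i(\tau;r,f)=\mathbb E_{a\sim M(r,\tau_{-i})}\,u_i(\tau_i,f(a_i),a_{-i}).$$

**Definition 3 (Error).** The *strong error* of $M$ is the supremum of $U_i(\tau;r,f)-U_i(\tau;\tau_i,\mathrm{id})$ over all $i$, all $\tau$, and all deviations in which either $r=\tau_i$, or $r=\bot$ and $f$ is constant. The *weak error* also allows every $r\in\mathcal T_i$ with every $f$. We write $\mathrm{strong}_k(W)$ and $\mathrm{weak}_k(W)$ for the supremum, over $k$-action $W$-games, of the infimum of the respective error over mediators.

Error $\eta$ means that good behavior is an $\eta$-approximate ex-post Nash equilibrium of the corresponding mediated game of KPRRU. In particular, $M(\tau)$ is then an $\eta$-approximate correlated equilibrium of the realized game.

Clearly $\mathrm{strong}_k\le\mathrm{weak}_k$, and both are monotone in the entries of $W$. Lower bounds for $k=2$ extend to every $k$ by duplicating an action. Our mediators replace $\bot$ by a fixed default type.

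## 3 Feedback and Incentives

If $\varphi(W)=0$, the network is acyclic, and assigning best responses in topological order has weak error zero. The main theorem treats the remaining case. All hidden constants are absolute.

**Theorem 4 (Feedback Governs Mediation).** *Let $W$ be normalized, with $\varphi=\varphi(W)>0$.*

*(a)* $\mathrm{strong}_k(W)\ge\varphi/4$.

*(b)* $\mathrm{strong}_k(W)=O\!\left(\dfrac{k^2\log k}{\log(1/\varphi)}\right)$. *Moreover, every $W$-game with at most $m$ types per player has a mediator with weak error* $O\!\left(\dfrac{m^2k\log(mk^k)}{\log(1/\varphi)}\right)$.

*(c)* $\mathrm{weak}_k(W)=O\!\left(\sqrt{k/\log\log(1/\varphi)}\right)$.

By (2), a normalized matrix with entries at most $\lambda$ has $\varphi\le\lambda$. Such games can therefore be mediated as $\lambda\to0$, however fast $n$ grows.

**Corollary 5 (Characterization).** *Fix $k$. Let $W_1,W_2,\dots$ be influence matrices of any sizes. Suppose that their row sums are uniformly bounded, or that all their entries lie in $\{0,1\}$. The following are equivalent as $\nu\to\infty$.*

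1. $\mathrm{weak}_k(W_\nu)\to0$.
2. $\mathrm{strong}_k(W_\nu)\to0$.
3. *For every fixed $s\ge 1$,* $\max_i(W_\nu^s)_{ii}\to0$.

*For adjacency matrices, the third condition says that the directed girth tends to infinity.*

*Proof.* The first condition implies the second by definition. The third implies the first by Theorem 9 below, which needs no normalization.

Assume the second. If the row sums are at most $C\ge1$, then $W_\nu/C$ is normalized, and Theorem 4(a) gives $\mathrm{strong}_k(W_\nu)\ge\frac14(4C)^{-s}(W_\nu^s)_{ii}$. If $W_\nu$ is an adjacency matrix of girth $\gamma$, keep only the edges of a shortest cycle. The result is normalized, so $\mathrm{strong}_k(W_\nu)\ge4^{-\gamma-1}$. In both cases the third condition follows. ∎

We now prove the lower bound, which applies to all mediators, private or not. The game makes everyone imitate one player, who dislikes being imitated.

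*Proof of Theorem 4(a).* Choose $i$ with $\varphi_i=\varphi$, and take $g,h$ as in (3). Actions are $\pm1$. Put $S_j(a)=\sum_lw_{jl}h_la_l$. Then $|S_j|\le4g_j\le4/3$, and $S_j$ does not depend on $a_j$. Only player $i$ has a private type, $b\in\{\pm1\}$. Let
$$u_j(a)=\tfrac12+\tfrac14a_jS_j(a)\quad(j\ne i),\qquad u_i(b,a)=\tfrac12+\tfrac18ba_i-\tfrac14bS_i(a).$$
These utilities lie in $[0,1]$. Player $l$ affects any other player $j$ by at most $w_{jl}h_l/2\le w_{jl}$, so this is a $W$-game.

Let $M$ have strong error $\eta$. The play of the others when $i$ opts out does not depend on $b$. Choose $b$ so that $b\,\mathbb E S_i\le0$ under that play. Type $b$ then earns at least $5/8$ by opting out and playing $b$.

Now suppose type $b$ participates. Put $q_j=\Pr[a_j\ne b]$ and $\mu=\max_jh_jq_j$. By (3),
$$bS_j=4g_j-2\sum_lw_{jl}h_l\mathbf 1[a_l\ne b],$$
and the sum on the right is nonnegative with expectation at most $\mu$. Consider the deviation "always play $b$." Player $i$ gains $q_i/4$ from it, so $h_iq_i\le16\eta/3$. For $j\ne i$ it gives
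$$\eta\ge\tfrac12\,\mathbb E\big[\mathbf 1[a_j\ne b]\,bS_j\big]\ge2g_jq_j-\mu=2h_jq_j-\mu.$$
If the maximum defining $\mu$ is attained at some $j\neq i$, this yields $\mu\le\eta$. In either case $\mu\le16\eta/3$.

Player $i$'s payoff from participating is at most
$$\tfrac58-\tfrac14\mathbb E[bS_i]\le\tfrac58-\varphi+\tfrac\mu2.$$
Comparing with opting out gives $\eta\ge\varphi-8\eta/3$. Hence $\eta\ge3\varphi/11\ge\varphi/4$. ∎

## 4 Strong Mediators for Games with Little Feedback

This section proves Theorem 4(b). One construction gives both of its bounds. The mediator gives each player $j$ a *menu* $\Theta_j$ of at most $m$ types, containing her report $r_j$, and it learns a mixed action for every type on the menu. The strong mediator uses $\Theta_j=\{r_j\}$, so that $m=1$ whatever the type space. The weak mediator uses $\Theta_j=\mathcal T_j$.

### 4.1 The Dynamics

A learner's state is an array $R(\theta,\theta',f)$, indexed by $\theta,\theta'\in\Theta$ and $f:A\to A$. It records how much type $\theta$ would have gained by applying $f$ to the advice meant for $\theta'$. Let $q_\theta$ be the distribution on pairs $(\theta',f)$ proportional to $e^{R(\theta,\theta',f)}$. We need a fixed point that depends smoothly on $R$. The proof is in Appendix A.

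**Lemma 6 (Smooth Fixed Points).** *Let $|\Theta|\le m$ and $K=20m^2k$. There are maps $R\mapsto X_\theta(R)\in\Delta(A)$ such that, for all $\theta,R,R'$,*
$$X_\theta(R)=\sum_{\theta',f}q_\theta(\theta',f)\,f\circ X_{\theta'}(R),\qquad \mathrm{TV}\big(X_\theta(R),X_\theta(R')\big)\le K\|R-R'\|_\infty.$$

**Mediator 1** (horizon $T>0$).

1. Starting from $R_j(0)=0$ for all $j$, solve
$$\dot R_j(\theta,\theta',f)=\langle f\circ x_{j\theta'}-x_{j\theta},\,v_{j\theta}\rangle,$$
where $x_{j\theta}=X_\theta(R_j)$, $x_j=x_{jr_j}$ and $v_{j\theta}=u_j(\theta,\cdot,x_{-j})\in[0,1]^A$.
2. Draw $t$ uniformly from $[0,T]$. Independently for each $j$, suggest $a_j\sim x_j(t)$.

The right side of the equation is a bounded Lipschitz function of the state, so there is a unique solution.

### 4.2 Analysis of Mediator 1

**Lemma 7 (Regret).** *At all times, every entry of $R_j$ is at most $\log(mk^k)$.*

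*Proof.* Fix $\theta$ and let $Z=\sum_{\theta',f}e^{R_j(\theta,\theta',f)}$. By Lemma 6,
$$\dot Z=Z\Big\langle\sum_{\theta',f}q_\theta(\theta',f)\,f\circ x_{j\theta'}-x_{j\theta},\ v_{j\theta}\Big\rangle=0.$$
Thus $Z(t)=Z(0)\le mk^k$. ∎

Now compare two runs, unprimed and primed, in which only player $i$'s report differs. Let $J$ be the set of players whose menu is the same in both runs. It contains every $j\ne i$. Put $d_j=\mathrm{TV}(x_j,x_j')$ and, for $j\in J$, $D_j=\max_\theta\mathrm{TV}(x_{j\theta},x'_{j\theta})$.

**Lemma 8 (Propagation).** *Let $g$ be the vector in (3) for player $i$, and let $E(t)=e^{10Kt}$. Then $D_j(t)\le g_jE(t)$ for all $j\in J$, and $(Wd(t))_i\le4\varphi_iE(t)$.*

*Proof.* Let $\xi(t)=\max_{j\in J}(D_j(t)-g_jE(t))^+$. We have $d_l\le D_l$ for $l\neq i$, and $d_i\le1\le h_i$. Hence $d_l\le h_lE+\xi$ for all $l$. By (3) and normalization,
$$(Wd)_j\le4g_jE+\xi\quad\text{for all }j. \tag{4}$$
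For $j\in J$, inequality (1) shows that corresponding entries of $\dot R_j$ and $\dot R'_j$ differ by at most $2D_j+2(Wd)_j$. Lemma 6 then gives
$$D_j(t)\le2K\int_0^t\big(5g_jE+2\xi\big)\le g_jE(t)+4K\int_0^t\xi.$$
So $\xi(t)\le4K\int_0^t\xi$, and Grönwall's inequality forces $\xi=0$. This proves the first claim, and (4) gives the second. ∎

*Proof of Theorem 4(b).* Set $T=\log(1/\varphi)/(20K)$, so that $\varphi E(T)=\sqrt\varphi$. Put $\rho=\log(mk^k)/T$. Let $\theta$ be player $i$'s true type, and let the unprimed run be the truthful one. Her truthful payoff is $\mathbb E_t\langle x_{i\theta},v_{i\theta}\rangle$.

Consider first the singleton menus. By Lemma 7, disobeying gains at most $\rho$. If she opts out and plays $b$, then by (1) and Lemma 8 she earns at most $\mathbb E_t\,v_{i\theta}(b)+4\sqrt\varphi$. Lemma 7, applied to the constant map $b$, bounds her gain by $\rho+4\sqrt\varphi$.

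With the full menus we have $i\in J$, so $D_i\le\sqrt\varphi$ throughout. If she reports $\theta'$ and applies $f$, she earns
$$\mathbb E_t\langle f\circ x'_{i\theta'},v'_{i\theta}\rangle\le\mathbb E_t\langle x'_{i\theta},v'_{i\theta}\rangle+\rho\le\mathbb E_t\langle x_{i\theta},v_{i\theta}\rangle+\rho+5\sqrt\varphi.$$
The first step is Lemma 7 in the primed run, and the second is Lemma 8 with (1). Opting out is the special case in which $\theta'$ is the default type and $f$ is constant.

Finally, $\rho=400m^2k\log(mk^k)/\log(1/\varphi)$ and $\sqrt\varphi\le1/\log(1/\varphi)$. ∎

## 5 Weak Mediators for Arbitrary Type Spaces

When the type space is huge, the learner cannot compete with each possible lie separately. As KPRRU observe, a lie can pay even if it leaves the others' play unchanged, because it may produce more informative advice. We prevent this by giving each player advice whose distribution is constant on blocks of time of a random length. No report can then do better than best responding block by block, and the true report nearly achieves this.

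Fix an integer $H\ge1$, and let $T=2^{H-1}$ and $\beta=\sqrt H$. For $\ell=0,\dots,H-1$, divide $\{1,\dots,T\}$ into consecutive *$\ell$-blocks* of length $2^\ell$. For a sequence $v=(v_1,\dots,v_T)$ in $[0,1]^A$, let $p^\ell_t(v)$ be the average of $v$ over the $\ell$-block preceding the one that contains $t$. On the first block, set $p^\ell_t(v)=0$. Let $\sigma(z)\in\Delta(A)$ be proportional to $e^{\beta z(a)}$, and define
$$Y_t(v)=\frac1H\sum_{\ell=0}^{H-1}\sigma\big(p^\ell_t(v)\big).$$
This depends only on $v_1,\dots,v_{t-1}$. Appendix B proves that, for all sequences $v,v'$ and all $f:A\to A$,
$$\mathbb E_t\langle f\circ Y_t(v'),v_t\rangle\le\mathbb E_t\langle Y_t(v),v_t\rangle+9\sqrt{k/H}, \tag{5}$$
$$\mathrm{TV}\big(Y_t(v),Y_t(v')\big)\le\beta\max_{s<t}\|v_s-v'_s\|_\infty. \tag{6}$$
In (5), $t$ is uniform on $\{1,\dots,T\}$. In (6), an empty maximum is zero.

**Mediator 2** (parameter $H$).

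1. For $t=1,\dots,T$, set $x_j(t)=Y_t(v_j)$ for all $j$, and then $v_{j,t}=u_j(r_j,\cdot,x_{-j}(t))$.
2. Draw $t$ uniformly. Independently for each $j$, suggest $a_j\sim x_j(t)$.

**Theorem 9.** *In every $W$-game, normalized or not, Mediator 2 has weak error at most*
$$9\sqrt{k/H}+\max_i\sum_{s=1}^{T}\beta^{s}(W^s)_{ii}.$$

*Proof.* Compare the truthful run with a primed run in which $i$ changes her report. Let $d_j(t)=\mathrm{TV}(x_j(t),x'_j(t))$. We have $d_i\le1$, and for $j\ne i$, (1) and (6) give $d_j(t)\le\beta\max_{s<t}(Wd(s))_j$. By induction,
$$d(t)\le\sum_{s=0}^{t-1}(\beta W)^se_i\quad\text{coordinatewise}.$$
Hence $(Wd(t))_i\le F:=\sum_{s=1}^T\beta^s(W^s)_{ii}$. By (1), player $i$'s *true* payoff vector against $x'_{-i}(t)$ is within $F$ of $v_{i,t}$. If she applies $f$ to her advice in the primed run, she therefore earns at most
$$\mathbb E_t\langle f\circ Y_t(v'_i),v_{i,t}\rangle+F.$$
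By (5), this exceeds her truthful payoff by at most $9\sqrt{k/H}+F$. ∎

*Proof of Theorem 4(c).* Let $H=\lfloor\log\log(1/\varphi)\rfloor$. We may assume $H\ge2$, since errors never exceed one. Then $\log(4\sqrt H)\le(e/2)^H$, so $T\log(4\beta)\le e^H/2\le\frac12\log(1/\varphi)$. The second term in Theorem 9 is therefore at most $(4\beta)^T\varphi\le\sqrt\varphi$. ∎

For a graphical game of directed girth $\gamma$, the choice $H=\lfloor\log_2\gamma\rfloor$ makes the second term zero. The weak error is then at most $9\sqrt{k/\lfloor\log_2\gamma\rfloor}$, whatever the degrees.

## 6 Discussion

### 6.1 Can the Bounds Be Improved?

There is an exponential gap between parts (a) and (b) of Theorem 4. As functions of $\varphi$, neither can be improved.

**Theorem 10 (Both Bounds Are Attained).** *There are normalized matrices with arbitrarily small $\varphi>0$ of each of the following kinds.*

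*(a)* $\mathrm{weak}_k(W)\le32\varphi$ *for every $k$.*

*(b)* $\mathrm{strong}_2(W)\ge1/(4\log_4(1/\varphi)+12)$, *in a game where one player has two types and the rest have one.*

Part (b) uses a long chain of crowds in which adjacent crowds play a zero-sum game. Correlation cannot benefit both sides of such a game, a principle used for polymatrix games by Cai et al. (2016). As a result, a signal passing down the chain loses only $O(\eta)$ per link. The proof is in Appendix C.

### 6.2 Privacy Versus Mediation

A mediator is *$(\varepsilon,\delta)$-jointly differentially private* if, for every $i$, all report profiles $r,r'$ differing only at $i$, and every event $B$,
$$\Pr[M(r)_{-i}\in B]\le e^\varepsilon\Pr[M(r')_{-i}\in B]+\delta.$$
One expects privacy to fail when some player has imitators. It also fails among normalized games that are arbitrarily large, all of which Theorem 4 mediates with vanishing error.

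**Theorem 11 (Large Games Without Private Equilibria).** *For every $d\ge240$ there is a two-action $W$-game, with $W$ normalized and all entries at most $1/d$, that has the following property. If $\varepsilon+\delta\le10^{-2}$, no $(\varepsilon,\delta)$-jointly differentially private mediator induces a $10^{-3}$-approximate correlated equilibrium at every type profile.*

The game has $d+2^d$ players, so this is consistent with KPRRU. Privacy must protect a player from her entire audience, whose size is unrestricted here. Incentives depend only on the part of their reaction that affects her. The proof is in Appendix D.

### 6.3 What Remains Open

For fixed $k$, the worst-case error as a function of feedback is $\Theta(1/\log(1/\varphi))$ for strong mediators, and for weak mediators with a fixed number of types. For weak mediators with unrestricted types, we do not know whether the slower rate in Theorem 4(c) is necessary. We also do not know whether the logarithmic rate is necessary when *every* entry of $W$ is small, since the game in Theorem 10(b) has one influential player. Finally, for general weighted matrices with unbounded row sums, the third condition of Corollary 5 is sufficient, but the theorem of KPRRU shows that it is not necessary.

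## Appendix A: Proof of Lemma 6

Call a positive function of $R$ *$c$-stable* if its logarithm is $c$-Lipschitz in $\|\cdot\|_\infty$. Sums of $c$-stable functions are $c$-stable. Under products and quotients, the constants add.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that, in a finite irreducible chain, the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities. So if an $N$-state chain has positive $c$-stable transition probabilities, its stationary probabilities are $2(N-1)c$-stable.

Each $q_\theta(\theta',f)$ is $2$-stable, and hence so is $P(\theta,\theta')=\sum_fq_\theta(\theta',f)$. The stationary distribution $\pi$ of $P$ is $4(m-1)$-stable. Define a chain on $\Theta\times A$ by
$$Q\big((\theta',a'),(\theta,a)\big)=\frac{\pi(\theta)}{\pi(\theta')}\sum_{f:\,f(a')=a}q_\theta(\theta',f).$$
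Its rows sum to one because $\pi P=\pi$. Its entries are positive and $8m$-stable, so its stationary distribution $y$ is $16m^2k$-stable.

The first coordinate of this chain moves according to the time reversal of $P$. Hence $\sum_ay(\theta,a)=\pi(\theta)$, and $X_\theta(a)=y(\theta,a)/\pi(\theta)$ is a distribution on $A$. Dividing the equation $y=yQ$ by $\pi(\theta)$ gives the fixed-point identity.

Each $X_\theta(a)$ is $K$-stable, since $16m^2k+4m\le K$. Thus $X_\theta(R')\ge e^{-K\|R-R'\|_\infty}X_\theta(R)$ coordinatewise. The total variation distance is therefore at most $1-e^{-K\|R-R'\|_\infty}\le K\|R-R'\|_\infty$. ∎

## Appendix B: Proofs of (5) and (6)

The derivative of $\sigma$ at $z$ in direction $\zeta$ has coordinates $\beta\,\sigma(z)(a)\big(\zeta(a)-\langle\sigma(z),\zeta\rangle\big)$. Its $\ell_1$ norm is at most $2\beta\|\zeta\|_\infty$. Hence $\mathrm{TV}(\sigma(z),\sigma(z'))\le\beta\|z-z'\|_\infty$, which gives (6).

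For (5), let $c^\ell_t$ be the average of $v$ over the $\ell$-block containing $t$, and write $p^\ell=p^\ell(v)$. For a sequence $z$, put $\|z\|=\mathbb E_t\|z_t\|_\infty$. We first show that
$$\sum_{\ell=0}^{H-1}\|c^\ell-p^\ell\|\le4\sqrt{Hk}. \tag{7}$$

Let $\Delta^r=c^r-c^{r+1}$ for $r\le H-2$, and let $\Delta^{H-1}=c^{H-1}$. Then $c^\ell=\sum_{r\ge\ell}\Delta^r$. The $\Delta^r$ are martingale differences for uniform $t$, so they are orthogonal and
$$\sum_r\|\Delta^r\|^2\le\sum_r\mathbb E_t\|\Delta^r_t\|_2^2=\mathbb E_t\|v_t\|_2^2\le k.$$

Let $L_\ell$ delay a sequence by $2^\ell$ steps, filling with zeros, so that $p^\ell=L_\ell c^\ell$. Fix $r\ge\ell$. Since $\Delta^r$ is constant on $r$-blocks, $\Delta^r-L_\ell\Delta^r$ vanishes outside the first $2^\ell$ steps of each $r$-block. On those steps it equals the value of $\Delta^r$ on that block minus its value on the preceding block, taken to be zero for the first. Therefore
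$$\|\Delta^r-L_\ell\Delta^r\|\le2\cdot2^{\ell-r}\|\Delta^r\|.$$
Summing over $\ell\le r$ and then over $r$ bounds the left side of (7) by $4\sum_r\|\Delta^r\|$. Cauchy–Schwarz now gives (7).

Define $V=\frac1H\sum_\ell\mathbb E_t\max_ac^\ell_t(a)$. For any $v'$ and $f$, the distribution $f\circ\sigma(p^\ell_t(v'))$ is constant on $\ell$-blocks. In its average payoff we may thus replace $v_t$ by $c_t^\ell$, which shows that the left side of (5) is at most $V$.

For the right side, $\sigma(p)$ maximizes $\langle x,p\rangle+\mathrm{entropy}(x)/\beta$ over $x\in\Delta(A)$. Hence $\langle\sigma(p),p\rangle\ge\max_ap(a)-(\log k)/\beta$, and so
$$\langle\sigma(p),c\rangle\ge\max_ac(a)-(\log k)/\beta-2\|c-p\|_\infty.$$
Make the same replacement of $v_t$ by $c^\ell_t$, average over $t$ and $\ell$, and apply (7):
$$\mathbb E_t\langle Y_t(v),v_t\rangle\ge V-\frac{\log k}{\sqrt H}-8\sqrt{k/H}\ge V-9\sqrt{k/H}.\qquad∎$$

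## Appendix C: Proof of Theorem 10

**(a)** Take two players, with $w_{12}=1$ and $w_{21}=\alpha\in(0,1]$. Then $\alpha/16\le\varphi\le\alpha/15$. Suggest to player 2 a best response to a fixed default action of player 1. Suggest to player 1 a best response to that suggestion. Player 1 cannot gain from any deviation. Player 2's payoffs are always within $\alpha$ of her payoffs against the default action, so she gains at most $2\alpha\le32\varphi$.

**(b)** Let $L$ be even. There is a player $0$ with type $b\in\{\pm1\}$, and there are crowds $1,\dots,L$ of $N=4^L$ players each. Actions are $\pm1$. Let $y_t$ be the average action of crowd $t$, and put $y_0=a_0$ and $y_{L+1}=0$. Define
$$u_p=\tfrac12+\tfrac14a_p(y_{t-1}-y_{t+1})\quad(p\text{ in crowd }t),\qquad u_0=\tfrac12+\tfrac14ba_0-\tfrac14by_L.$$
Player $0$ has influence $1/2$ on each member of crowd 1. Each crowd member has influence $1/(2N)$ on the members of adjacent crowds, and each member of crowd $L$ has this influence on player $0$. The resulting matrix $W$ is normalized. Every cycle through player $0$ has length at least $L+1$, so (2) gives $0<\varphi\le4^{-L}$.

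Let $M$ have strong error $\eta$. As in the proof of Theorem 4(a), some type $b$ earns at least $3/4$ by opting out and playing $b$. Suppose this type participates, and write $\bar y_t=\mathbb Ey_t$ and $q=\Pr[a_0\ne b]$. Her incentives to participate and to obey give
$$b\bar y_L\le4\eta,\qquad q\le2\eta. \tag{8}$$

No member of crowd $t$ gains more than $\eta$ from a constant action. Averaging over the crowd,
$$\mathbb E[y_t(y_{t-1}-y_{t+1})]\ge|\bar y_{t-1}-\bar y_{t+1}|-4\eta.$$
Sum over $t=1,\dots,L$. The left side telescopes to $\mathbb E[y_0y_1]\le|\bar y_1|+2q$. On the right, the absolute values with even $t$ total at least $|\bar y_1-\bar y_{L+1}|=|\bar y_1|$, and those with odd $t$ total at least $|\bar y_0-\bar y_L|$. Hence
$$|\bar y_0-\bar y_L|\le2q+4L\eta.$$
Since $b\bar y_0=1-2q$, we get $b\bar y_L\ge1-4q-4L\eta$. With (8), this gives $\eta\ge1/(4L+12)$. Finally, $L\le\log_4(1/\varphi)$. ∎

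## Appendix D: Proof of Theorem 11

The division into players who hold data and players who ask queries follows KPRRU. Distance queries were used against pure differential privacy by De (2012). The degree argument is modeled on the polynomial method of Beals et al. (2001).

**The game.** A Hamming ball of radius $d/10$ in $\mathbb F_2^d$ has at most $2^{0.47d}$ points. Take a maximal linear code with minimum distance greater than $d/10$. By maximality, the balls of radius $d/10$ around its words cover the space, so it has at least $2^{d/2}$ words. Let $C$ be its dual. Then $|C|\le2^{d/2}$, and every character $\chi_S$ with $1\le|S|\le d/10$ averages to zero on every coset of $C$. Consequently, a function of Fourier degree at most $d/10$ has the same mean on each coset as on the whole cube.

There are $d$ *leaders*. Leader $i$ has type $x_i\in\{0,1\}$ and utility $\mathbf 1[a_i=x_i]$. For each $s\in\mathbb F_2^d$ there is a *follower* with no private type. Writing $a$ for the leaders' actions, put
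$$\rho_s(a)=\min\{1,\ 10\,\mathrm{dist}(a,s+C)/d\}.$$
Follower $s$ earns $\rho_s(a)/10$ from the action *far*, and $(1-\rho_s(a))/10$ from the action *near*. Each leader has influence at most $1/d$ on each follower, and there are no other influences.

**Consequences of equilibrium.** Suppose $M(x)$ is an $\eta$-approximate correlated equilibrium for every $x$, with $\eta=10^{-3}$. Let $p_s(x)$ be the probability that follower $s$ is told *near*.

Each leader plays her type with probability at least $1-\eta$, so $\mathbb E|\rho_s(a)-\rho_s(x)|\le10\eta$. If $\rho_s(x)=0$, then always playing *near* gains
$$\tfrac1{10}\,\mathbb E\big[\mathbf 1[\text{told }\textit{far}]\,(1-2\rho_s(a))\big]\ge\tfrac1{10}\big(1-p_s(x)-20\eta\big).$$
Hence $p_s(x)\ge1-30\eta$. Symmetrically, $p_s(x)\le30\eta$ if $\rho_s(x)=1$.

Let $\mathbb E_1$ denote expectation over uniform $s$ and uniform $x\in s+C$. Let $\mathbb E_0$ denote expectation over independent uniform $s$ and $x$. In the latter case $\Pr[\rho_s(x)<1]\le2^{-0.03d}\le0.01$. Therefore
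$$\mathbb E_1\,p_s(x)\ge0.97,\qquad\mathbb E_0\,p_s(x)\le0.04. \tag{9}$$

**Consequences of privacy.** Let $P_x$ be the joint law of the followers' suggestions, and let $\psi(x)$ be the Euclidean unit vector with coordinates $\sqrt{P_x(\cdot)}$. Put $\kappa=\varepsilon+\delta\le10^{-2}$. Joint differential privacy gives $\mathrm{TV}(P_x,P_{x+e_i})\le1-e^{-\varepsilon}+\delta\le\kappa$. Thus
$$\|\psi(x)-\psi(x+e_i)\|_2^2\le\|P_x-P_{x+e_i}\|_1\le2\kappa.$$
Expand $\psi=\sum_S\hat\psi(S)\chi_S$. By Parseval's identity,
$$\sum_S|S|\,\|\hat\psi(S)\|_2^2=\frac14\sum_{i=1}^d\mathbb E_x\|\psi(x)-\psi(x+e_i)\|_2^2\le\frac{d\kappa}2.$$
So the truncation $\tilde\psi$ of $\psi$ to degrees at most $d/20$ satisfies $\mathbb E_x\|\psi(x)-\tilde\psi(x)\|_2^2\le10\kappa$.

Let $\Pi_s$ project onto the coordinates in which follower $s$ is told *near*, so that $p_s(x)=\|\Pi_s\psi(x)\|_2^2$. For each $s$, the function $\tilde p_s(x)=\|\Pi_s\tilde\psi(x)\|_2^2$ has degree at most $d/10$. Hence $\mathbb E_1\,\tilde p_s(x)=\mathbb E_0\,\tilde p_s(x)$.

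Under both distributions $x$ is uniform. The triangle inequality in $L^2$ then shows that, under each, $\sqrt{\mathbb E\,p_s(x)}$ and $\sqrt{\mathbb E\,\tilde p_s(x)}$ differ by at most $\sqrt{10\kappa}$. Therefore
$$\sqrt{\mathbb E_1\,p_s(x)}-\sqrt{\mathbb E_0\,p_s(x)}\le2\sqrt{10\kappa}<0.64.$$
By (9), the left side exceeds $0.78$, a contradiction. ∎
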